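\documentclass{article}
\usepackage[round,comma]{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Competing with the Best Mixture of Base Policies\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to compete with the best convex combination of $m$ base policies in a discounted Markov decision process with effective horizon $H$. Banijamali, Abbasi-Yadkori, Ghavamzadeh and Vlassis gave a convex method for the case where the occupancy measures of the base policies agree up to a factor $1+1/\lambda$. Their guarantee contains an error term that more computation does not reduce. We remove this term. For every $\lambda>0$ and $\eps>0$, our algorithm returns a history-dependent policy whose cost exceeds that of the best mixture by at most $\eps$. It uses only roll-outs of one base policy, their number is logarithmic in $m$, and the running time does not depend on the number of states. The algorithm solves one level of a hierarchy of convex programs. Level $d$ has $O(m^d)$ variables, and for fixed $\lambda$ and $H$ it is enough to take $d=O(\log(1/\eps))$. When $\lambda$ is at least of order $\sqrt H\log(2H)$, the error of level $d$ is $O_d(H^{d/2}/\lambda^{d+1})$. We show that this rate is optimal among statistical query algorithms that make $o(m^{d+1})$ queries.
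\end{abstract}

\section{Introduction}

A system that is too large to control optimally often comes with several controllers that work acceptably. A simple way to combine them is to draw one of them afresh at every step, according to a fixed weight vector. Such a mixture can be better than all of its components, but its cost is not convex in the weights. We would like to match the best mixture at a computational cost that is independent of the number of states, without running any new policy on the system during the optimization.

\citet{BAGV} proved that finding the best weights is NP-hard. They then adapted the convex relaxation of \citet{ABM} to the \emph{dual space} of affine combinations $\xi_\theta=\sum_i\theta_i\mu_i$ of the base occupancy measures. Their main theorem (Theorem~4.2 of the arXiv version) bounds the cost of the resulting policy by
\begin{equation}\label{eq:old}
J_*+\min_{\theta\in\Theta}\left(\sum_{i=1}^m\theta_i(\mu_i-\mu_*)^\top c
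+O\left(\frac{U(\theta)}{1-\gamma}\vee\sqrt{\frac{U(\theta)}{1-\gamma}}\right)\right).
\end{equation}
Here $J_*$ and $\mu_*$ are the cost and occupancy measure of the best mixture, and $U(\theta)$ is the negative mass of $\xi_\theta$. The running time is polynomial in the number of states. If the $\mu_i$ agree up to a factor $1+1/\lambda$, their analysis bounds the excess over $J_*$ by $O(H/\lambda)$, where $H=1/(1-\gamma)$. \citet{BVRX} later gave a primal-dual solver for the same space. We will see that no method that looks only at the costs and the base occupancy measures can make the excess vanish.

In this paper we replace the dual space by a hierarchy of spaces of signed weights on trajectories. Level $d$ is a convex program with $O(m^d)$ variables, and one roll-out is processed in expected time $O(Hm^d)$. Our main result, Theorem~\ref{thm:main}, has three parts. For every $\lambda>0$, the excess cost is at most $\eps$ at level $d=O((1+H/\lambda^2)\log(4/\eps))$. For $\lambda\ge2\sqrt H$, level $d$ has error at most $2(\sqrt H/\lambda)^{d+1}+\eps$ after $O(\eps^{-2}\log m)$ roll-outs. If $\lambda$ is larger by a logarithmic factor, the first term improves to $O_d(H^{d/2}/\lambda^{d+1})$. Thus an error of the order of any fixed power of $1/\lambda$ is achievable in polynomial time. Theorem~\ref{thm:hard} gives a matching lower bound for statistical query algorithms. When the occupancy measures are also available, Corollary~\ref{cor:both} attains the smaller of our bound and~\eqref{eq:old}, with the square root deleted from the latter.

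Like the policy of \citet{BAGV}, ours need not be a mixture. Unlike theirs, it depends on the history, through $O(m^{d-1})$ running statistics. In exchange, neither learning it nor executing it requires any occupancy measure. Independence of the number of states is essential here, since with a known model and time polynomial in that number one could solve the whole MDP.

Several ingredients come from earlier work. The expansion of the cost in products of centered importance ratios is that of \citet{TVM}, who prove convergence for policies within $\ell_1$ distance $(1-\gamma)/\gamma$ and use the truncation for local improvement; see \citet{LX} for a finite-horizon version. Treating monomials as free variables is standard in improper learning \citep{KKMS}, and describing a policy by linearly constrained weights on histories is the sequence form of \citet{vS}. Normalizing a positive part to obtain a policy is taken from \citet{ABM}. We add two observations. On histories, this normalization gives a policy dominated by the positive part, so that no penalty factor is needed. Also, overlap of occupancy measures shrinks the bound on every nonlinear term of the expansion by a further factor $\sqrt H$. Together they turn the expansion into a global guarantee with the optimal rate.

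Other approaches give guarantees of a different kind. Reusing trajectories yields sample bounds that are free of the number of states \citep{KMN,JLRSS}, but does not make the search over the policy class efficient. Importance sampling surrogates \citep{LeRoux,MPFR} are tools for local improvement. Methods that combine controllers by gradient steps or by imitation \citep{ZMGM,CKA} keep interacting with the environment.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$ and assume $m\ge2$. The simplex over a finite set $K$ is $\Delta_K$. Minimum and maximum are $\wedge$ and $\vee$, and $[y]_+=y\vee0$. The indicator function is $\one{\cdot}$, the identity matrix is $\mathrm{Id}$, and the imaginary unit is $\ii$. Logarithms are natural unless a base is shown. Constants in $O_d(\cdot)$ depend only on $d$.

\section{Preliminaries}

Consider a finite MDP with $X$ states, $A$ actions, costs $c(x,a)\in[0,1]$, transition kernel $P$, initial distribution $\alpha$ and discount factor $\gamma\in(0,1)$. A policy chooses a distribution for $a_t$ as a function of $(x_1,a_1,\dots,x_t)$. Let $T$ be independent of the trajectory, with $\Prob(T=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Its mean is $H=1/(1-\gamma)$. A \emph{roll-out} consists of $(x_1,a_1,\dots,x_T,a_T)$ and the cost $c_T=c(x_T,a_T)$. The occupancy measures $\nu_\pi$ and $\mu_\pi$ are the laws of $x_T$ and $(x_T,a_T)$ under $\pi$. They satisfy the flow equation
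\begin{equation}\label{eq:flow}
\sum_{a'}\mu_\pi(x',a')=(1-\gamma)\alpha(x')+\gamma\sum_{x,a}\mu_\pi(x,a)P(x'|x,a).
\end{equation}
The normalized discounted cost is $J(\pi)=\E_\pi c_T=\mu_\pi^\top c$.

We are given stationary base policies $\pi_1,\dots,\pi_m$, with occupancy measures $\nu_i,\mu_i$. An arithmetic operation or an evaluation of $\pi_i(a|x)$ takes unit time. For $w\in\Delta_{[m]}$ let $\pi_w=\sum_iw_i\pi_i$. Our benchmark is
\[
J_*=\min_{w\in\Delta_{[m]}}J(\pi_w).
\]
As in \citet{BAGV}, the base policies have \emph{overlap} $\lambda>0$ if
\begin{equation}\label{eq:overlap}
\mu_i(x,a)\le(1+1/\lambda)\,\mu_j(x,a)\qquad\text{for all }i,j,x,a.
\end{equation}
Throughout we put $R=\sqrt H/\lambda$.

Under~\eqref{eq:overlap} the $\mu_i$ have a common support, which no mixture leaves. Whenever we divide by $\pi_1$ or $\nu_1$, states and actions are restricted to this support. For every $i$ and $x$ we have
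\begin{equation}\label{eq:chi}
\sum_a\frac{(\pi_i(a|x)-\pi_1(a|x))^2}{\pi_1(a|x)}\le\frac1{\lambda^2}.
\end{equation}
This is Kantorovich's inequality. Indeed, let $\kappa=1+1/\lambda$, $\beta=(\kappa+1/\kappa)/2$ and $r(a)=\mu_i(x,a)/\mu_1(x,a)\in[1/\kappa,\kappa]$. Under $\pi_1(\cdot|x)$ the mean of $r$ is $\bar r=\nu_i(x)/\nu_1(x)$, and $\pi_i/\pi_1=r/\bar r$. From $(\kappa-r)(r-1/\kappa)\ge0$ we get $\E r^2\le2\beta\bar r-1\le\beta^2\bar r^2$. So the left side of~\eqref{eq:chi} is at most $\beta^2-1\le(\kappa-1)^2$. Since $r/\bar r\in[\kappa^{-2},\kappa^2]$, we also have
\begin{equation}\label{eq:sup}
\left|\frac{\pi_i(a|x)}{\pi_1(a|x)}-1\right|\le\frac3\lambda\qquad\text{if }\lambda\ge1.
\end{equation}

Finally, we recall the dual space. For a radius $S_0\ge1$, let $\Theta=\{\theta\in\mathbb R^m:\sum_i\theta_i=1,\ \norm\theta_2\le S_0\}$. Put $\xi_\theta=\sum_i\theta_i\mu_i$ and $U(\theta)=\sum_{x,a}[-\xi_\theta(x,a)]_+$. The \emph{dual policy} of $\theta$ plays $a$ at $x$ with probability proportional to $[\xi_\theta(x,a)]_+$, and plays uniformly if all these numbers vanish.

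\section{Hardness Result}

We first show what accuracy can be hoped for, using the statistical query model of \citet{Kearns}. A query consists of an arbitrary policy $\pi$ and a function $\Phi$ from roll-outs to $[-1,1]$. The answer is any number within the \emph{tolerance} $\tau$ of $\E_\pi\Phi$. Queries may be adaptive, computation is free, and the output may be any policy. The model covers methods that rely on approximate values or gradients, including a version of the algorithm in Section~\ref{sec:convex}.

\begin{theorem}\label{thm:hard}
Let $\gamma\in[1/2,1)$, $\lambda>0$ and $m>d\ge1$, and put
\[
\eps_d=\frac1{128\sqrt H}\left(\frac{R\wedge1}{240}\right)^{d+1}.
\]
There is a family of two-action MDPs that share their costs, their $m$ base policies and the measures $\mu_1,\dots,\mu_m$, that satisfy~\eqref{eq:overlap}, and that have the following property. Suppose an algorithm makes at most $q$ queries of tolerance $\tau$ and, on each member and for all valid answers, returns with probability at least $1/2$ a policy of cost at most $J_*+\eps_d$. Then
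\[
q\ge\tau^2\left(\frac12\binom m{d+1}-\frac1{\eps_d^2}\right).
\]
\end{theorem}

\begin{proof}
\emph{Construction.} Put $k=d+1$, $\rho=1/(2\sqrt H)$ and $\sigma=1/(6(\lambda\vee\sqrt H))$. Let $h$ be the largest angle not exceeding $H^{-1/2}$ that divides the circle into an integer number $L$ of equal arcs. As $H\ge2$, we have $L\ge9$ and $h\ge8/(9\sqrt H)$. Hence $3/(4\sqrt H)\le\sin h\le1/\sqrt H$.

The family is indexed by the $k$-element sets $S\subseteq[m]$. Write $\chi_S(z)=\prod_{i\in S}z_i$. The \emph{running} states are the pairs $(z,\omega)$ with $z\in\{\pm1\}^m$ and $\omega$ an $L$-th root of unity. There are also two absorbing states, \emph{good} and \emph{bad}. The cost is $1$ in the bad state and $0$ elsewhere. The initial distribution is $\alpha(z,\omega)=(1+\rho\re\omega)/(2^mL)$. Action $a\in\{\pm1\}$ moves $(z,\omega)$ to $(z,\omega e^{\ii ah})$ with probability $\gamma$. Otherwise the process is absorbed, and the conditional probability of the bad state is
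\begin{equation}\label{eq:bad}
\tfrac12-\tfrac14\chi_S(z)\re(b\omega).
\end{equation}
Here $b$ is a complex number of modulus one, chosen below. The base policies are $\pi_i(a|z,\omega)=(1+\sigma z_ia)/2$, and they are uniform in the absorbing states.

For every policy $\pi$, the restriction of $\nu_\pi$ to the running states does not depend on $S$, and it gives mass $2^{-m}/(1+\gamma)$ to each $z$. By~\eqref{eq:flow},
\begin{equation}\label{eq:JS}
J(\pi)=J_0-\frac\gamma4\sum_{z,\omega}\nu_\pi(z,\omega)\chi_S(z)\re(b\omega)=J_0-\E_z[\chi_S(z)F_\pi(z)],
\end{equation}
where $J_0=\gamma/(2+2\gamma)$, $z$ is uniform, and $F_\pi$ is independent of $S$ with $|F_\pi|\le1$.

\emph{Cost of a mixture.} Given $z$, the actions of $\pi_w$ in running states have mean $s=\sigma\ip wz$. One move turns a density $1+\rho\re(u\omega)$ on the circle into a density of the same form, with $u$ multiplied by $\cos h-\ii s\sin h$. Summing over time with weights $(1-\gamma)\gamma^{2t}$, $t\ge0$, gives
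\begin{equation}\label{eq:nuw}
\nu_{\pi_w}(z,\omega)=\frac{1+\rho\re(f(s)\omega)}{(1+\gamma)2^mL},\qquad f(s)=\frac{f_0}{1+\ii Ks},
\end{equation}
where $f_0=(1-\gamma^2)/(1-\gamma^2\cos h)$ and $K=\gamma^2\sin h/(1-\gamma^2\cos h)$. We have $3/(2H)\le1-\gamma^2\le2/H$ and $1-\cos h\le1/(2H)$. Therefore
\[
3/4\le f_0\le1,\qquad \sqrt H/14\le K\le\sqrt H,\qquad (R\wedge1)/84\le K\sigma\le1/6 .
\]
The average of $\re(f\omega)\re(b\omega)$ over the roots of unity is $\re(\bar bf)/2$. So
\begin{equation}\label{eq:Jw}
J(\pi_w)=J_0-\frac{\gamma\rho}{8(1+\gamma)}\re(\bar bD_w),\qquad D_w=\E_z\big[\chi_S(z)f(\sigma\ip wz)\big].
\end{equation}
Let $w$ be uniform on $S$. The identity $\sum_{j=0}^k(-1)^j\binom kj(x+jy)^{-1}=k!\,y^k\prod_{j=0}^k(x+jy)^{-1}$ yields
\[
D_w=\frac{f_0}{2^k}\sum_{j=0}^k\frac{(-1)^j\binom kj}{1+\ii K\sigma(1-2j/k)}
=\frac{f_0\,k!\,(-\ii K\sigma/k)^k}{\prod_{j=0}^k\big(1+\ii K\sigma(1-2j/k)\big)} .
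\]
Each factor of the product has modulus at most $\sqrt{37/36}$, and $k!\ge(k/e)^k$. Thus
\[
|D_w|\ge\frac34\left(\frac{36K\sigma}{37e}\right)^k\ge\frac34\left(\frac{R\wedge1}{240}\right)^k .
\]
This $D_w$ is the same for all $S$, and we set $b=D_w/|D_w|$. Since $\gamma/(1+\gamma)\ge1/3$, Eq.~\eqref{eq:Jw} gives $J_*\le J_0-2\eps_d$.

\emph{Overlap.} For the base policy $\pi_i$ we have $s=\sigma z_i$. Because $k\ge2$, the corresponding $D_w$ is zero. Hence both absorbing states have mass $J_0$, and $\mu_i$ does not depend on $S$. The numerator of $\nu_{\pi_w}$ in~\eqref{eq:nuw} is at least $1/2$, and between two base policies it changes by at most $\rho|f(\sigma)-f(-\sigma)|\le2\rho K\sigma\le\sigma$. As $\sigma\le1/6$,
\[
\frac{\mu_i(x,a)}{\mu_j(x,a)}\le(1+2\sigma)\frac{1+\sigma}{1-\sigma}\le1+6\sigma\le1+\frac1\lambda .
\]

\emph{Counting.} We finish with the Fourier argument of \citet{BFJKMR}. Given $z$, the law of a roll-out depends on $S$ only through $\chi_S(z)$. The true value of a query therefore has the form $\E_z[\Phi_0(z)+\chi_S(z)\Phi_1(z)]$, where $\Phi_0,\Phi_1$ are independent of $S$ and $|\Phi_1|\le1$. Let the oracle answer $\E_z\Phi_0$ whenever this is valid, and the true value otherwise. By Parseval's identity, the answer $\E_z\Phi_0$ is invalid for at most $\tau^{-2}$ sets $S$.

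Fix the random bits of the algorithm, and let $\pi$ be its output when every query is answered by its $\E_z\Phi_0$. This is the actual run for all but $q\tau^{-2}$ sets $S$. By~\eqref{eq:JS}, $J(\pi)\le J_*+\eps_d$ requires $\E_z[\chi_SF_\pi]\ge\eps_d$, which holds for at most $\eps_d^{-2}$ sets. The success probability for a uniformly random $S$ is thus at most $(q\tau^{-2}+\eps_d^{-2})/\binom mk$.
\end{proof}

\paragraph{Remarks:}
\begin{enumerate}
\item A method that sees only $c$ and $\mu_1,\dots,\mu_m$ needs no queries on this family. Take $d=1$, $\lambda\ge\sqrt H$ and $m$ large. Then its worst-case error is $\Omega(\sqrt H/\lambda^2)$, however long it runs. This applies to the dual-space method of \citet{BAGV}.

\item For algorithms outside the query model we obtain only a reduction. Let $y$ be $\chi_S(z)$ flipped with probability $1/4$. Replacing~\eqref{eq:bad} by $(1-y\re(b\omega))/2$ simulates a roll-out from one example $(z,y)$. If $y$ is instead a fair coin, every policy has cost $J_0$. Running a learner with error $\eps_d$ and evaluating its output therefore distinguishes noisy $(d+1)$-sparse parities from random labels. Noisy parities have been used for other lower bounds in reinforcement learning by \citet{GMR}.

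\item Overlap does not make it easy to return a mixture. The following variant of the reduction of \citet{BAGV} shows this. Let $W$ be the identity plus the adjacency matrix of a graph on $[m]$. Start at a uniform pair $(i,j)$, where $\pi_l$ plays $a\in\{\pm1\}$ with mean $\sigma\one{l=i}$. Move to $(i,j,a)$, where $\pi_l$ plays $a'\in\{\pm1\}$ with mean $\sigma\one{l=j}$ at cost $(1+W_{ij}aa')/2$. Then move to an absorbing state where all base policies agree. All other costs are zero. A small constant $\sigma$ ensures~\eqref{eq:overlap}, and $J(\pi_w)=\gamma(1-\gamma)(1+\sigma^2w^\top Ww/m^2)/2$. The minimum of $w^\top Ww$ over the simplex is the reciprocal of the independence number \citep{MS}. So, for any fixed $\gamma$ and $\lambda$, finding a mixture within $\gamma(1-\gamma)\sigma^2/(4m^4)$ of $J_*$ is NP-hard.
\end{enumerate}

\section{Reduction to Convex Optimization}\label{sec:convex}

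We now define the hierarchy, give an algorithm for it, and bound the cost of its output. Expectations over trajectories are taken under $\pi_1$. Fix a level $d\ge1$ and a cut-off time $N\ge d$, possibly infinite. Along a trajectory define $u_t\in\mathbb R^m$ by
\[
u_t(i)=\left(\frac{\pi_i(a_t|x_t)}{\pi_1(a_t|x_t)}-1\right)\one{t\le N}.
\]
For $j\ge1$ and $I=(i_1,\dots,i_j)\in[m]^j$ define the feature
\[
\phi_t^j(I)=\sum_{1\le t_1<\dots<t_j\le t}u_{t_1}(i_1)\cdots u_{t_j}(i_j).
\]
With $\phi_t^0=1$ and $\phi_0^j=0$ for $j\ge1$, the features obey
\begin{equation}\label{eq:rec}
\phi_t^j=\phi_{t-1}^j+\phi_{t-1}^{j-1}\otimes u_t .
\end{equation}
The parameter space is $\cV_d=\Delta_{[m]}\times\Delta_{[m]^2}\times\dots\times\Delta_{[m]^d}$. A point $v=(v^1,\dots,v^d)$ assigns to each history the signed weight
\[
M_t(v)=1+\sum_{j=1}^d\ip{v^j}{\phi_t^j}.
\]
Given the history up to $x_t$, let $M_t(v;a)$ be the value that $M_t(v)$ takes if $a_t=a$. The policy associated with $v$ is
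\begin{equation}\label{eq:policy}
\pi^v(a|x_1,a_1,\dots,x_t)=\frac{\pi_1(a|x_t)[M_t(v;a)]_+}{\sum_{a'}\pi_1(a'|x_t)[M_t(v;a')]_+},
\end{equation}
and it follows $\pi_1$ if the denominator is zero. By~\eqref{eq:rec}, it only has to remember $M_{t-1}$ and $\phi_{t-1}^1,\dots,\phi_{t-1}^{d-1}$, and a step takes time $O(m^d+mA)$. We minimize the surrogate
\[
\cL(v)=\E\big[c_T\,[M_T(v)]_+\big].
\]
It is convex, because $c\ge0$ and $M_T$ is affine in $v$. One roll-out gives the unbiased subgradient estimate
\begin{equation}\label{eq:grad}
g^j=c_T\,\one{M_T(v)>0}\,\phi_T^j,\qquad j=1,\dots,d.
\end{equation}

Figure~\ref{alg} shows the algorithm. It is the exponentiated gradient method \citep{KW} with the exponential replaced by $\psi(y)=1+y+y^2/2>0$. This device, borrowed from \citet{Catoni}, gives high-probability bounds from second moments alone. For a failure probability $\delta\in(0,1)$ we set
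\[
\ell=\log\frac{2m}\delta,\qquad s_j=\lambda^{-j}\left(H^j\wedge\binom Nj\right)^{1/2},\qquad G=\sum_{j=1}^d\sqrt j\,s_j,
\]
with $\binom\infty j=\infty$. Note that $s_j\le R^j$.

\begin{figure}[t]
\begin{center}
\framebox{\parbox{13cm}{
\begin{algorithmic}
\STATE \textbf{Input:} base policies; level $d$; cut-off $N$; $\gamma,\lambda,\delta$; $n$ independent roll-outs of $\pi_1$
\STATE For $j\le d$, let $v_1^j$ be uniform on $[m]^j$ and let $\eta_j=2\sqrt{j\ell/n}\,/s_j$
\FOR{$k=1,\dots,n$}
\STATE Form $g_k$ from the $k$-th roll-out by Eqs.~\eqref{eq:rec} and~\eqref{eq:grad}, with $v=v_k$
\STATE For $j\le d$, let $v_{k+1}^j(I)\propto v_k^j(I)\,\psi(-\eta_jg_k^j(I))$, normalized over $I\in[m]^j$
\ENDFOR
\STATE \textbf{Output:} the policy $\pi^{\widehat v}$ of Eq.~\eqref{eq:policy}, where $\widehat v=\frac1n\sum_{k=1}^nv_k$
\end{algorithmic}}}
\end{center}
\caption{The level-$d$ algorithm.}\label{alg}
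\end{figure}

\begin{theorem}\label{thm:main}
Assume overlap $\lambda>0$, and let $R=\sqrt H/\lambda$. The algorithm in Figure~\ref{alg} runs in expected time $O(nHm^d)$. With probability at least $1-\delta$,
\[
J(\pi^{\widehat v})\le\cL(\widehat v)\le J_*+\mathcal E,
\]
where $\mathcal E$ can be chosen as follows.
\begin{enumerate}
\item[(a)] For any $\eps\in(0,1)$ we may take $\mathcal E=\eps$, provided that
\[
N=\left\lceil H\log\frac4\eps\right\rceil,\qquad
d=N\wedge\left\lceil\frac{11N}{\lambda^2}\vee\log_2\frac4\eps\right\rceil,\qquad
n\ge\frac{64\,d^2(1+\lambda^{-2})^N\ell}{\eps^2}.
\]
\item[(b)] If $\lambda\ge2\sqrt H$ and $N=\infty$, then for all $d,n\ge1$ we may take
\[
\mathcal E=2R^{d+1}+16R\sqrt{\ell/n}.
\]
\item[(c)] If $\lambda\ge\sqrt H\,(8\vee36\log H)$ and $N=\infty$, then for all $d,n\ge1$ we may take
\[
\mathcal E=\frac{5\,(4R)^{d+1}}{\sqrt H}+16R\sqrt{\ell/n}.
\]
\end{enumerate}
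\end{theorem}

In part (a), $(1+\lambda^{-2})^N\le(1+\lambda^{-2})(4/\eps)^{R^2}$. For fixed $\lambda$, $\gamma$ and $\delta$, the algorithm therefore needs $\mathrm{poly}(1/\eps)\log m$ roll-outs and time $m^{O(\log(4/\eps))}$.

The proof rests on four lemmas. The first says that the surrogate is an upper bound on the true cost.

\begin{lemma}\label{lem:round}
For every $v\in\cV_d$ we have $J(\pi^v)\le\cL(v)$.
\end{lemma}
\begin{proof}
Given the history up to $x_t$, the vector $u_t$ has mean zero. By~\eqref{eq:rec}, $\sum_a\pi_1(a|x_t)M_t(v;a)=M_{t-1}(v)$. Hence the denominator $Z_t$ in~\eqref{eq:policy} is at least $M_{t-1}$.

Let $\Lambda_t$ be the likelihood ratio of $(x_1,a_1,\dots,x_t,a_t)$ under $\pi^v$ relative to $\pi_1$. We show by induction that $\Lambda_t\le[M_t]_+$. Both sides equal $1$ at $t=0$. If $M_{t-1}\le0$, then $\Lambda_{t-1}=0$ and so $\Lambda_t=0$. Otherwise $\Lambda_{t-1}\le M_{t-1}\le Z_t$, and $\Lambda_t=\Lambda_{t-1}[M_t]_+/Z_t\le[M_t]_+$. Since $c\ge0$, it follows that $J(\pi^v)=\E[c_T\Lambda_T]\le\cL(v)$.
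\end{proof}

The next two lemmas show that every mixture is well represented in $\cV_d$. For $w\in\Delta_{[m]}$ put
\[
v(w)=(w,w^{\otimes2},\dots,w^{\otimes d}),\qquad y_t=\ip w{u_t},\qquad Y_j=\ip{w^{\otimes j}}{\phi_T^j},\qquad Y_0=1.
\]
Then $Y_j$ is the $j$-th elementary symmetric polynomial of $y_1,\dots,y_T$. So, for every complex $z$,
\begin{equation}\label{eq:expand}
\prod_{t=1}^T(1+zy_t)=\sum_{j\ge0}z^jY_j,\qquad\text{while}\qquad M_T(v(w))=\sum_{j=0}^dY_j .
\end{equation}

\begin{lemma}\label{lem:approx}
For all $j\ge1$, $I\in[m]^j$ and $w\in\Delta_{[m]}$ we have $\E\,\phi_T^j(I)^2\le s_j^2$ and $\E Y_j^2\le s_j^2$. Moreover,
\[
\cL(v(w))\le J(\pi_w)+\gamma^N+\sum_{j>d}s_j .
\]
\end{lemma}
\begin{proof}
Write $I=(I',i)$. Given the past, $u_t(i)$ has mean zero, and its variance is at most $\lambda^{-2}$ by~\eqref{eq:chi}. Squaring~\eqref{eq:rec} gives
\[
\E\,\phi_t^j(I)^2\le\E\,\phi_{t-1}^j(I)^2+\one{t\le N}\,\lambda^{-2}\,\E\,\phi_{t-1}^{j-1}(I')^2 .
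\]
By induction and Pascal's rule, $\E\,\phi_t^j(I)^2\le\lambda^{-2j}\binom{t\wedge N}j$. Now $T$ is independent of the trajectory and $\E\binom Tj=\gamma^{j-1}H^j$, which proves the first claim. The second follows because $Y_j$ is a convex combination of the $\phi_T^j(I)$.

The product $\Lambda=\prod_{t\le T}(1+y_t)\ge0$ is the likelihood ratio of the policy that follows $\pi_w$ for $N$ steps and $\pi_1$ afterwards. Hence $\E[c_T\Lambda]\le J(\pi_w)+\Prob(T>N)=J(\pi_w)+\gamma^N$. By~\eqref{eq:expand}, $[M_T(v(w))]_+\le\Lambda+\sum_{j>d}|Y_j|$. Multiply by $c_T\in[0,1]$ and take expectations.
\end{proof}

So far we have used only that the action probabilities are close. Closeness of the state occupancies saves a further factor $\sqrt H$. The reason is that a mixture agrees to first order with a dual policy, whose cost is affine in the weights.

\begin{lemma}\label{lem:sharp}
If $N=\infty$ and $1/R\ge8\vee36\log H$, then $\cL(v(w))\le J(\pi_w)+5(4R)^{d+1}/\sqrt H$ for every $w\in\Delta_{[m]}$.
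\end{lemma}
\begin{proof}
Write $M=M_T(v(w))$, so that $\cL(v(w))\le\E[c_TM]+\E[-M]_+$. Steps 1 to 3 bound the first term and Step 4 the second.

\emph{Step 1: complex policies.} For a complex array $f(a|x)$ with $\sum_af(a|x)=0$ for all $x$, let
\[
\norm f=\max_x\Big(\sum_a|f(a|x)|^2/\pi_1(a|x)\Big)^{1/2}.
\]
Let $\mathcal B$ be the set of $p=\pi_1+f$ with $\norm f<H^{-1/2}$. For $p\in\mathcal B$, the Cauchy--Schwarz inequality gives $\sum_a|p(a|x)|\le(1+\norm f^2)^{1/2}\le1+1/(2H)$. Put $P_p(x,x')=\sum_ap(a|x)P(x'|x,a)$ and $c_p(x)=\sum_ap(a|x)c(x,a)$. The absolute row sums of $\gamma P_p$ are at most $1-1/(2H)$, and $|c_p|\le3/2$. Therefore
\[
J(p)=(1-\gamma)\alpha^\top(\mathrm{Id}-\gamma P_p)^{-1}c_p
\]
is holomorphic on $\mathcal B$ and satisfies $|J(p)|\le3$. For a genuine policy it is the usual cost.

\emph{Step 2: comparison with a dual policy.} Let $f_i=\pi_i-\pi_1$ and $b_i(x)=\nu_i(x)/\nu_1(x)-1$. Then $\norm{f_i}\le1/\lambda$ and $|b_i|\le1/\lambda$. Let $\bar f=\sum_iw_if_i$ and $\bar b=\sum_iw_ib_i$. Put $r=1/(4R)\ge2$, so that $r/\lambda=1/(4\sqrt H)$. For complex $|z|\le r$ define
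\[
p_z=\pi_1+z\bar f,\qquad \mu^z=(1-z)\mu_1+z\sum_iw_i\mu_i,\qquad q_z(a|x)=\frac{\mu^z(x,a)}{\nu^z(x)},
\]
where $\nu^z(x)=\sum_a\mu^z(x,a)=\nu_1(x)(1+z\bar b(x))$. This is nonzero because $|z\bar b|\le1/4$. From $\mu_i=\nu_1(1+b_i)(\pi_1+f_i)$ we obtain
\[
q_z-p_z=\frac{z\sum_iw_ib_if_i-z^2\,\bar b\bar f}{1+z\bar b},
\qquad\text{so}\qquad
\norm{q_z-p_z}\le\frac43\cdot\frac{2r^2}{\lambda^2}=\frac1{6H}.
\]
Also $\norm{p_z-\pi_1}\le1/(4\sqrt H)$. Hence $p_z+\zeta(q_z-p_z)\in\mathcal B$ for all complex $|\zeta|\le4\sqrt H$. On this disc the function $\zeta\mapsto J(p_z+\zeta(q_z-p_z))-J(p_z)$ is bounded by $6$ and vanishes at $0$. The Schwarz lemma at $\zeta=1$ gives $|J(q_z)-J(p_z)|\le2/\sqrt H$.

Being an affine combination of occupancy measures, $\mu^z$ satisfies~\eqref{eq:flow}. This says that $(\nu^z)^\top(\mathrm{Id}-\gamma P_{q_z})=(1-\gamma)\alpha^\top$. Consequently $J(q_z)=c^\top\mu^z$, which is affine in $z$.

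\emph{Step 3: Taylor coefficients.} For real $z\in[0,1]$, $p_z$ is a policy whose likelihood ratio is the product in~\eqref{eq:expand}. Since $\sum_j\E|Y_j|\le\sum_jR^j<\infty$, the Taylor coefficients of $z\mapsto J(p_z)$ at $0$ are $\E[c_TY_j]$. For $j\ge2$ they are also those of $J(p_z)-J(q_z)$. Cauchy's estimate on $|z|=r$ gives $|\E[c_TY_j]|\le2(4R)^j/\sqrt H$ for $j\ge2$. As $p_1=\pi_w$ and $4R\le1/2$,
\begin{equation}\label{eq:taylor}
\E[c_TM]\le J(\pi_w)+4(4R)^{d+1}/\sqrt H .
\end{equation}

\emph{Step 4: the negative part.} For real $y$ and $|z|=4$ we have $|1+zy|\le\exp(y\re z+8y^2)$. Suppose that $|\sum_{t\le T}y_t|\le1/8$ and $\sum_{t\le T}y_t^2\le1/16$. Then the product in~\eqref{eq:expand} has modulus at most $e$ on $|z|=4$. So $|Y_j|\le e4^{-j}$ by Cauchy's estimate, and $M\ge1-e/3>0$.

Let $t_0=H/(36R)$. By~\eqref{eq:sup}, $y_t^2\le9/\lambda^2$, and $9t_0/\lambda^2=R/4\le1/16$. Thus $M<0$ implies that $T>t_0$, or that $T\le t_0$ and $|\sum_{t\le T}y_t|>1/8$. The $y_t$ are martingale differences. Conditioning on $T$ and using the Azuma--Hoeffding inequality for the second event,
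\[
\Prob(M<0)\le e^{-(t_0-1)/H}+2e^{-1/(32R)}\le5e^{-1/(36R)}\le5/H .
\]
Since $\sum_{j\ge0}Y_j\ge0$, we have $[-M]_+\le\one{M<0}\sum_{j>d}|Y_j|$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:approx},
\[
\E[-M]_+\le2R^{d+1}\sqrt{5/H}\le(4R)^{d+1}/\sqrt H .
\]
Adding this to~\eqref{eq:taylor} proves the lemma.
\end{proof}

The last lemma controls the optimization error. Let $\E_k$ denote expectation given $g_1,\dots,g_{k-1}$.

\begin{lemma}\label{lem:opt}
Run the update of Figure~\ref{alg} on any random sequence with $\E_k\,g_k^j(I)^2\le s_j^2$ for all $k,j,I$, and let $\bar g_k=\E_kg_k$. With probability at least $1-\delta$,
\[
\frac1n\sum_{k=1}^n\ip{v_k-v}{\bar g_k}\le4G\sqrt{\ell/n}\qquad\text{for all }v\in\cV_d .
\]
\end{lemma}
\begin{proof}
Fix $j$ and drop it from $v^j,g^j,\eta_j,s_j$. Let $Z_k=\sum_Iv_k(I)\psi(-\eta g_k(I))$. Since $v_1(I)=m^{-j}$ and $v_{n+1}(I)\le1$,
\begin{equation}\label{eq:potential}
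\sum_k\log Z_k-\sum_k\log\psi(-\eta g_k(I))\ge-j\log m .
\end{equation}
Using $1+y\le e^y$ and $\psi(y)\psi(-y)=1+y^4/4\ge1$, we get
\[
\E_kZ_k\le e^{-\eta\ip{v_k}{\bar g_k}+\eta^2s^2/2},\qquad
\E_k\frac1{\psi(-\eta g_k(I))}\le e^{\eta\bar g_k(I)+\eta^2s^2/2}.
\]
Divide each variable by its bound and multiply over $k$. The products have mean at most one. By Markov's inequality, each of the following fails with probability at most $\beta=\delta/(2^{j+1}m^j)$:
\begin{align*}
\sum_k\log Z_k&\le-\eta\sum_k\ip{v_k}{\bar g_k}+\frac{n\eta^2s^2}2+\log\frac1\beta,\\
-\sum_k\log\psi(-\eta g_k(I))&\le\eta\sum_k\bar g_k(I)+\frac{n\eta^2s^2}2+\log\frac1\beta .
\end{align*}
With probability at least $1-2^{-j}\delta$, all $m^j+1$ of these inequalities hold. Combine them with~\eqref{eq:potential} and note that $j\log m+2\log(1/\beta)\le4j\ell$. For every $I$,
\[
\sum_k\big(\ip{v_k}{\bar g_k}-\bar g_k(I)\big)\le\frac{4j\ell}\eta+n\eta s^2=4s\sqrt{nj\ell}.
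\]
Now average over $I$ with weights $v(I)$, take a union bound over $j$, and sum over $j$.
\end{proof}

We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:rec}, a roll-out of length $T$ is processed in time $O(Tm^d)$, which gives the running time. Lemma~\ref{lem:approx} shows that the estimates~\eqref{eq:grad} meet the hypothesis of Lemma~\ref{lem:opt}, and $\bar g_k$ is a subgradient of $\cL$ at $v_k$. Let $w^*$ be an optimal weight vector. By Lemma~\ref{lem:round}, convexity and Lemma~\ref{lem:opt}, with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
J(\pi^{\widehat v})\le\cL(\widehat v)\le\cL(v(w^*))+4G\sqrt{\ell/n}.
\end{equation}

In case (a), $\gamma^N\le\eps/4$. If $d=N$, then $s_j=0$ for $j>d$. Otherwise every $j>d$ has $s_j^2\le(eN/(j\lambda^2))^j\le4^{-j}$, so $\sum_{j>d}s_j\le2^{-d}\le\eps/4$. In both cases Lemma~\ref{lem:approx} gives $\cL(v(w^*))\le J_*+\eps/2$. Further, $G^2\le d^2\sum_js_j^2\le d^2(1+\lambda^{-2})^N$, so the last term of~\eqref{eq:master} is at most $\eps/2$.

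In cases (b) and (c), $R\le1/2$. Hence $G\le\sum_jjR^j\le4R$ and $\sum_{j>d}s_j\le2R^{d+1}$. Part (b) follows from~\eqref{eq:master} and Lemma~\ref{lem:approx}, and part (c) from~\eqref{eq:master} and Lemma~\ref{lem:sharp}.
\end{proof}

A dual policy can sometimes beat every mixture, in which case the minimum in~\eqref{eq:old} may be negative. This advantage can be kept.

\begin{corollary}\label{cor:both}
In any case of Theorem~\ref{thm:main}, suppose that $c$ and $\mu_1,\dots,\mu_m$ are also given, and let $\eta\in(0,1)$. With probability at least $1-2\delta$ we can find a policy $\pi$ with
\[
J(\pi)\le J_*+\left\{\mathcal E\wedge\min_{\theta\in\Theta}\left(\sum_{i=1}^m\theta_i(\mu_i-\mu_*)^\top c+\frac{U(\theta)}{1-\gamma}\right)\right\}+\eta .
\]
The extra work consists of processing $O((1+G)^2\eta^{-2}\log(2/\delta))$ more roll-outs of $\pi_1$ and a computation of time $XA\,\mathrm{poly}(m,H,S_0,1/\eta)$.
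\end{corollary}
\begin{proof}
Let $V(x),Q(x,a)\in[0,1]$ be the normalized value and action-value functions of the dual policy of $\theta$. Since $\xi_\theta$ satisfies~\eqref{eq:flow},
\[
\sum_{x,a}\xi_\theta(x,a)\big(Q(x,a)-V(x)\big)=(1-\gamma)\big(c^\top\xi_\theta-\alpha^\top V\big).
\]
By the definition of the dual policy, the positive part of $\xi_\theta$ contributes zero to the left side. The negative part contributes at least $-U(\theta)$. So the cost $\alpha^\top V$ is at most $B(\theta)=c^\top\xi_\theta+HU(\theta)$. Note that $B(\theta)-J_*$ is the expression minimized in the statement.

The function $B$ is convex and $(1+H)\sqrt m$-Lipschitz. Projected subgradient descent finds $\widehat\theta$ with $B(\widehat\theta)\le\min_\Theta B+\eta/2$ in the stated time. By Lemma~\ref{lem:approx}, $c_T[M_T(\widehat v)]_+$ has second moment at most $(1+G)^2$ on a fresh roll-out. A median of means therefore estimates $\cL(\widehat v)$ within $\eta/2$ with probability $1-\delta$. Return $\pi^{\widehat v}$ if the estimate is below $B(\widehat\theta)$, and the dual policy of $\widehat\theta$ otherwise. The cost is at most $(\cL(\widehat v)\wedge B(\widehat\theta))+\eta/2$.
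\end{proof}

To compare Theorem~\ref{thm:main} with Theorem~\ref{thm:hard}, we run the algorithm on statistical queries. Clip each coordinate $g^j(I)$ at $\pm s_j/\sqrt\tau$, query its rescaled mean, and project the answer onto $[-s_j,s_j]$. Clipping and tolerance each contribute an error of at most $s_j\sqrt\tau$. For any fixed sequence of such answers, the event in Lemma~\ref{lem:opt} is not random, so it holds surely. Hence at most $2nm^d$ queries give the bounds of Theorem~\ref{thm:main} with an extra term $4G\sqrt\tau$.

Now fix $d$, $\gamma\ge1/2$ and $\lambda$ as in part (c), and let $m$ grow, with a small tolerance independent of $m$. With $O(m^d\log m)$ queries the algorithm reaches error $6(4R)^{d+1}/\sqrt H$. With $o(m^{d+1})$ queries no algorithm reaches $(R/240)^{d+1}/(128\sqrt H)$. Up to a factor depending only on $d$, the optimal error for such query budgets is therefore
\[
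\frac{R^{d+1}}{\sqrt H}=\frac1{\lambda^{d+1}(1-\gamma)^{d/2}} .
\]
For any fixed $\lambda>0$ and $\gamma\ge1/2$, the two theorems likewise show that the optimal exponent of $m$ is $\Theta(\log(1/\eps))$ as $\eps\to0$. We do not know whether the factor $H/\lambda^2$ in the exponent of part (a) is necessary when $\lambda$ is much smaller than $\sqrt H$.

Finally, parts (a) and (b) use overlap only through~\eqref{eq:chi}, and their proofs remain valid if $\pi_1$ is replaced by any sampling policy that satisfies it. The uniform mixture of the base policies always satisfies~\eqref{eq:chi} with $\lambda^{-2}=m$. So, with no overlap assumption at all, roll-outs of that one policy suffice to reach cost $J_*+\eps$ in expected time $m^{O(H\log(4/\eps))}\log(2/\delta)$.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2014)]{ABM}
Y.~Abbasi-Yadkori, P.~Bartlett, and A.~Malek. Linear programming for large-scale Markov decision problems. In \emph{ICML}, 2014.

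\bibitem[Badiei Khuzani et~al.(2019)]{BVRX}
M.~Badiei Khuzani, V.~Vasudevan, H.~Ren, and L.~Xing. On sample complexity of projection-free primal-dual methods for learning mixture policies in Markov decision processes. arXiv:1903.06727, 2019.

\bibitem[Banijamali et~al.(2018)]{BAGV}
E.~Banijamali, Y.~Abbasi-Yadkori, M.~Ghavamzadeh, and N.~Vlassis. Optimizing over a restricted policy class in Markov decision processes. arXiv:1802.09646, 2018. Conference version in \emph{AISTATS}, 2019.

\bibitem[Blum et~al.(1994)]{BFJKMR}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Catoni(2012)]{Catoni}
O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48(4), 2012.

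\bibitem[Cheng et~al.(2020)]{CKA}
C.-A. Cheng, A.~Kolobov, and A.~Agarwal. Policy improvement via imitation of multiple oracles. In \emph{NeurIPS}, 2020.

\bibitem[Golowich et~al.(2023)]{GMR}
N.~Golowich, A.~Moitra, and D.~Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457, 2023.

\bibitem[Jia et~al.(2023)]{JLRSS}
Z.~Jia, G.~Li, A.~Rakhlin, A.~Sekhari, and N.~Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.

\bibitem[Kalai et~al.(2008)]{KKMS}
A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM Journal on Computing}, 37(6), 2008.

\bibitem[Kearns(1998)]{Kearns}
M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.

\bibitem[Kearns et~al.(1999)]{KMN}
M.~Kearns, Y.~Mansour, and A.~Ng. Approximate planning in large POMDPs via reusable trajectories. In \emph{NIPS}, 1999.

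\bibitem[Kivinen and Warmuth(1997)]{KW}
J.~Kivinen and M.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Information and Computation}, 132(1), 1997.

\bibitem[Le~Roux(2016)]{LeRoux}
N.~Le~Roux. Efficient iterative policy optimization. arXiv:1612.08967, 2016.

\bibitem[Liu and Xiong(2026)]{LX}
K.~Liu and G.~Xiong. Learning multi-agent orchestration: higher-order interactions in policy improvement. arXiv:2611.07495, 2026.

\bibitem[Metelli et~al.(2018)]{MPFR}
A.~M. Metelli, M.~Papini, F.~Faccio, and M.~Restelli. Policy optimization via importance sampling. In \emph{NeurIPS}, 2018.

\bibitem[Motzkin and Straus(1965)]{MS}
T.~Motzkin and E.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17, 1965.

\bibitem[Tang et~al.(2020)]{TVM}
Y.~Tang, M.~Valko, and R.~Munos. Taylor expansion policy optimization. In \emph{ICML}, 2020. arXiv:2003.06259.

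\bibitem[von Stengel(1996)]{vS}
B.~von Stengel. Efficient computation of behavior strategies. \emph{Games and Economic Behavior}, 14(2), 1996.

\bibitem[Zaki et~al.(2022)]{ZMGM}
M.~Zaki, A.~Mohan, A.~Gopalan, and S.~Mannor. Actor-critic based improper reinforcement learning. In \emph{ICML}, 2022.

\end{thebibliography}
\end{document}
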